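# Non-Coherent Active Device Identification with Polynomially Many Active Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In massive machine-type communications, a base station must find the $k$ active devices among $\ell$ without knowing their fading coefficients. For On-Off Keying (OOK) preambles and a one-bit energy detector, Robin and Erkip determined the minimum number of channel-uses when $k=\Theta(1)$, and gave a lower bound when $k=\Theta(\ell^\alpha)$. This paper treats every $0<\alpha<1$ and derives a single-letter formula for the cost. The formula is exact over all OOK preambles whenever a lone transmitter is detected with probability at least one half, and over all preambles and thresholds at SNRs of at least 20 dB. At every SNR and threshold it is exact among preambles with small overlaps. When amplitudes and receivers are unrestricted, the cost is shown to be $(6/\pi^2)k\ln k$ for every $\alpha$ and every average power constraint. This cost has a strong converse and is attained by a counting decoder.

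## I. Introduction

Machine-type networks connect very many simple devices, few of which transmit at any one time. Before granting resources, the base station (BS) has to learn which devices are active. Under fast frequency hopping the fading changes with every symbol, so the decision must rest on received energy. The number of channel-uses it takes is the *minimum user identification cost* of the many-access channel (MnAC) [5].

Robin and Erkip [1, Theorem 1] proved that, for OOK preambles, a threshold detector and $k=\Theta(1)$, this cost is $k\log\ell/C$. Here $C$ is the largest mutual information between a binomial number of transmitters and the detector output. For $k=\Theta(\ell^\alpha)$ they obtained only the lower bound $(1-\alpha)k\log\ell/C$. The exact results of the subsequent papers [2], [3] also assume $k=\Theta(1)$, and the earlier bounds for general signaling in [4] do not match.

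The problem is a form of group testing (GT) [6], [7]. For polynomial $k$, the optimal number of noiseless tests was found in [8]. When noise acts on the Boolean OR, exact thresholds for particular random designs appear in [9], [10]. Threshold tests are studied in [11]–[13], with sharp converses under assumptions on the design. These results do not cover the energy detector, whose output law changes with each additional transmitter. For the richer tropical and cascaded tests, see [14]–[16].

The contributions of this paper are as follows.

- We extend [1, Theorem 1] to all $0<\alpha<1$ under the conditions of Theorem 1, without assuming i.i.d. preambles. The lower bound of [1] is tight on an interval of positive $\alpha$ and is not tight for $\alpha$ near one.
- We remove the OOK and one-bit restrictions and show that the cost is then $(6/\pi^2)k\ln k$ (Theorem 2). The proof also settles, for polynomial $k$, a conjecture of [16].

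Several ideas are borrowed. The use of Harris' inequality in GT converses follows [17], [8]. Subset threshold decoding comes from [6], [7], and the clean-up step from [8], [10]. The presence of both a global and a per-user condition is familiar from [9], [10].

Section II describes the model. Section III treats OOK with one-bit detection, Section IV treats multi-level schemes, and Section V concludes.

## II. System Model

### A. Network model

The active set $A$ is a uniform $k$-subset of $\{1,\dots,\ell\}$, where $k=\Theta(\ell^\alpha)$ is known and $0<\alpha<1$. In channel-use, or *slot*, $t\le n$ the BS receives $S_t=\sum_{i\in A}h^i_tX^i_t+w_t$. The gains $h_t^i\sim\mathcal{CN}(0,\sigma^2)$ and noises $w_t\sim\mathcal{CN}(0,\sigma_w^2)$ are independent and unknown. With $a_{it}=\sigma^2|X_t^i|^2/\sigma_w^2$, a sufficient statistic is

$$Y_t=\frac{|S_t|^2}{\sigma_w^2}=E_t\Big(1+\sum_{i\in A}a_{it}\Big),\tag{1}$$

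where the $E_t$ are i.i.d. standard exponentials independent of $A$.

In the model of [1], $a_{it}\in\{0,\rho\}$ and the BS sees only $Z_t=\mathbf 1\{Y_t>\gamma\}$. The SNR $\rho$ and the threshold $\gamma$ are positive constants independent of $\ell$.

Throughout, $L=\ln\ell$, information is in nats, $h$ is the binary entropy, and $N_\lambda$ is Poisson with mean $\lambda$. "W.h.p." means with probability tending to one.

### B. Problem formulation

**Definition 1 (Minimum user identification cost [5], [1]).** Let $P_e=\mathbb P(\hat A\ne A)$. The cost over a class of schemes is $n(\ell)$ if, for every $\epsilon>0$, some schemes of length at most $(1+\epsilon)n(\ell)$ have $P_e\to0$, while all schemes of length at most $(1-\epsilon)n(\ell)$ have $\liminf P_e>0$.

**Definition 2 (Spread preambles).** OOK preambles are *spread* if each has at most $L^4$ On symbols and at most $L^{-10}\ell/k$ users are On in both of any two slots.

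For example, i.i.d. Bernoulli preambles with On probability $O(1/k)$ and length $O(kL)$ are spread w.h.p. In converses we may take preambles and decoders to be deterministic.

### C. GT model for active device identification

The *pool* $U_t$ is the set of users that are On in slot $t$. Its *load* is $\lambda_t=k|U_t|/\ell$, and $V_t(B)=|B\cap U_t|$. Both converses use the tools of this subsection.

**Lemma 1.** *Let $P_B$ be the density of the observation when $B$ is active, and let $\Lambda_i=\ln(P_A/P_{A\setminus i})$ for $i\in A$. Every decoder satisfies*
$$\mathbb E\Big[\mathbf 1\{\hat A=A\}\sum_{i\in A}e^{-\Lambda_i}\Big]\le\frac{k}{\ell-k+1}.$$

*Proof.* The left side is at most $\binom\ell k^{-1}\sum_{|B|=k-1}\sum_{i\notin B}P_B(\hat A=B\cup i)\le\binom{\ell}{k-1}/\binom\ell k$. ∎

We generate $A$ in two stages. First put each user in $A_0$ independently with probability $p=(1-L^{-10})k/\ell$. Then add a uniform set $A_1$ of $k-|A_0|$ further users. If $|A_0|>k$, draw $A$ afresh and set $A_1=\emptyset$. The resulting $A$ is uniform, and $|A_1|\sim kL^{-10}$ w.h.p. Hence $A_1$ w.h.p. meets any previously chosen set of $\ell^{\Omega(1)}/p$ users outside $A_0$. Write $\beta_j=\mathbf 1\{j\in A_0\}$.

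**Lemma 2.** *Give each slot a list of at most $2L^2/p$ users, with each user in at most $L^4$ lists. Let the event $F_i$ depend only on $\beta_i$ and, for each list $t$ containing $i$, on $E_t$ and the $\beta_j$ of that list. Let $N=\sum_i\mathbf 1_{F_i}$. If $\mathbb EN\ge\ell^{\Omega(1)}/p$, then $N\ge\mathbb EN/2$ w.h.p.*

*Proof.* Put $b=3L^6/p$. Each variable influences at most $b$ events. Each $F_i$ depends on at most $b$ of the $\beta_j$; let $B_i$ be their sum. Resampling $\beta_j$ changes it with conditional probability at most $\beta_j+p$. The Efron–Stein inequality [18] therefore gives
$$\operatorname{Var}N\le b\sum_i\mathbb E\big[\mathbf 1_{F_i}(L^4+pb+B_i)\big].$$
Since $B_i$ is binomial with mean at most $3L^6$, we have $\mathbb E[B_i;B_i>L^7]=\ell^{-\omega(1)}$. Thus $\operatorname{Var}N=O(L^{13}\mathbb EN/p)=o((\mathbb EN)^2)$. ∎

## III. Minimum User Identification Cost

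### A. Equivalent channel model

With $v$ transmitters, the output has law $W_v=\mathrm{Bern}(r_v)$, where $r_v=e^{-\gamma/(1+\rho v)}$. Put $r_v^\mu=\mathbb Er_{v+N_\mu}$ and $W_v^\mu=\mathrm{Bern}(r^\mu_v)$. For $0\le\mu\le\lambda$ and $0\le s\le1$ define

$$I(\mu,\lambda)=\mathbb Eh\big(r^\mu_{N_{\lambda-\mu}}\big)-\mathbb Eh(r_{N_\lambda}),\qquad g_s(v)=\sum_zW_{v+1}(z)^{1-s}W_v(z)^s,$$

$$\phi(\lambda,s)=-\ln\mathbb Eg_s(N_\lambda),\qquad w(s)=\alpha+(1-\alpha)s.$$

Thus $I(\mu,\lambda)$ is the information about a load $\mu$ when the rest of a total load $\lambda$ is known. The function $\phi$ is the Chernoff exponent for testing one user when all the others are known. It is nonnegative and concave in $s$.

The log-likelihood ratios $\omega_v(z)=\ln(W_{v+1}(z)/W_v(z))$ tend to zero as $v\to\infty$, so $|\omega_v(z)|\le\kappa$ for a constant $\kappa$. Moreover,

$$g_s(v)\ge1-\frac1{8v(v+1)}\quad(v\ge1),\qquad\sum_z\frac{W_{v+1}(z)^2}{W_v(z)}\le\frac1{1-v^{-2}}\quad(v\ge2).\tag{2}$$

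By data processing, it suffices to check (2) for two exponential laws whose means have ratio $x\in[1,1+1/v]$. The first quantity is then a ratio of a geometric to an arithmetic mean. It is at least $e^{-(\ln x)^2/8}$ by Hoeffding's lemma, and $(\ln x)^2\le1/(v(v+1))$. The second quantity equals $1/(1-(x-1)^2)$.

**Lemma 3.** *(a) $I(\mu,\lambda)$ is nondecreasing and concave in $\mu$, and $I(\lambda,\lambda)<\lambda\,\partial_s\phi(\lambda,0)$ for $\lambda>0$.*

*(b) If $r_1\ge1/2$, then $g_s(v)$ is nondecreasing in $v$ and $I(\mu,\lambda)$ is nonincreasing in $\lambda$.*

*Proof.* Differentiating the Poisson expectations gives

$$\partial_\mu I(\mu,\lambda)=\mathbb E\,D\big(W^\mu_{N+1}\,\|\,W^\mu_N\big),\qquad N=N_{\lambda-\mu}.\tag{3}$$

By joint convexity of $D$, this is nonincreasing in $\mu$. It equals $\partial_s\phi(\lambda,0)$ at $\mu=0$. It is strictly smaller for $\mu>0$, because $r_{v+1}/r_v$ is not constant. This proves (a).

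For (b), we first show that $1-r_v$ is log-convex. Let $f(x)=\ln(1-e^{-1/x})$ and $f(0)=0$. Then $f'(x)=-m(1/x)$, where $m(u)=u^2/(e^u-1)$. The sign of $m'(u)$ is that of the decreasing function $2-u/(1-e^{-u})$, which is positive at $\ln2$. So $f$ is concave up to some point below $1/\ln2$ and convex afterwards.

At $x\ge1/\ln 2$, with $r=e^{-1/x}\ge1/2$, the tangent to $f$ has intercept
$$\frac{(1-r)\ln(1-r)-r\ln r}{1-r}\le0,$$
since the numerator is convex on $[1/2,1]$ and vanishes at both ends. The tangent therefore lies below $f$ on all of $[0,\infty)$. Taking $x=(1+\rho v)/\gamma$ with $v\ge1$ proves log-convexity.

The sequence $r_v$ is log-concave. Poisson convolution preserves log-concavity, and mixtures preserve log-convexity. Hence $r_v^\mu$ is log-concave and $1-r^\mu_v$ is log-convex. These two facts say that the increasing affine map taking $(r^\mu_v,r^\mu_{v+1})$ to $(r^\mu_{v+1},r^\mu_{v+2})$ is nonnegative at $0$ and at most one at $1$. It is therefore a binary channel, and (b) follows from data processing and (3). ∎

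### B. Maximum rate of the equivalent channel

A *profile* consists of finitely many slot types with positive fractions $\pi_b$, finitely many user classes with positive fractions $f_j$, and loads $\lambda_{bj}\ge0$. Put $\lambda_b=\sum_j\lambda_{bj}$. The profile *supports* the rate $R$ if

$$\sum_b\pi_b\,I\Big(\sum_{j\in K}\lambda_{bj},\lambda_b\Big)\ge R(1-\alpha)\sum_{j\in K}f_j\quad\text{for every set $K$ of classes},\tag{4}$$

and each class $j$ has an $s_j\in[0,1]$ with

$$\sum_b\pi_b\lambda_{bj}\,\phi(\lambda_b,s_j)\ge Rf_j\,w(s_j).\tag{5}$$

Let $R_\gamma(\alpha)$ be the supremum of the supported rates. Also put
$$C_\gamma=\max_\lambda I(\lambda,\lambda),\qquad J_\gamma(\alpha)=\max_{\lambda,s}\frac{\lambda\phi(\lambda,s)}{w(s)}.$$

**Lemma 4.** *There are $0<\alpha_1\le\alpha_2<1$, depending on $\rho$ and $\gamma$, such that $R_\gamma(\alpha)=C_\gamma/(1-\alpha)$ for $\alpha\le\alpha_1$ and $R_\gamma(\alpha)=J_\gamma(\alpha)$ for $\alpha\ge\alpha_2$. For all $\alpha$,*

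$$\max_{\lambda,s}\min\Big\{\frac{I(\lambda,\lambda)}{1-\alpha},\frac{\lambda\phi(\lambda,s)}{w(s)}\Big\}\le R_\gamma(\alpha)\le\min\Big\{\frac{C_\gamma}{1-\alpha},J_\gamma(\alpha)\Big\}.\tag{6}$$

*Proof.* One type and one class give the lower bound. For the upper bound, use (4) with all classes, and sum (5) over $j$ after dividing by $w(s_j)$.

Let $\lambda^*$ attain $C_\gamma$ and define $\alpha_1$ by
$$\frac{\alpha_1}{1-\alpha_1}=\max_s\Big\{\frac{\lambda^*\phi(\lambda^*,s)}{C_\gamma}-s\Big\}.$$
This is positive by Lemma 3(a). For $\alpha\le\alpha_1$, the choice $\lambda=\lambda^*$ makes the two sides of (6) equal.

By (2) and $\phi\le\kappa$, $\lambda\phi(\lambda,s)\to0$ uniformly in $s$ as $\lambda\to0$ or $\infty$. So for $\alpha\ge1/2$, $J_\gamma$ is bounded and its maximizing loads lie in a compact subset of $(0,\infty)$. On that subset, $I(\lambda,\lambda)/(1-\alpha)\ge J_\gamma$ once $\alpha$ is close to one. ∎

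### C. Minimum user identification cost

**Theorem 1.** *Let $k=\Theta(\ell^\alpha)$ with $0<\alpha<1$. With OOK and detector threshold $\gamma$, the minimum user identification cost is*
$$n(\ell)=\frac{k\ln\ell}{R_\gamma(\alpha)}$$

*(a) over spread preambles, for every $\rho$ and $\gamma$;*

*(b) over all preambles, if $\gamma\le(1+\rho)\ln2$ (that is, $r_1\ge1/2$) or if $\alpha\le\alpha_1$.*

*(c) Moreover, if $\rho\ge100$, the cost over all preambles and all thresholds is $k\ln\ell/\sup_\gamma R_\gamma(\alpha)$.*

The main step of the converse is a condition on individual users. Let $n\le ckL$. Call a slot *small* if $\lambda_t\le L^2$ and *large* otherwise. Let $T_i$ be the set of small slots whose pools contain $i$. Call $i$ *light* if $|T_i|\le L^4$ and *heavy* otherwise. At most $c\ell/L$ users are heavy. Let $\lambda'_t$ be the load of the light users in slot $t$.

**Lemma 5.** *Suppose $n\le ckL$ and $P_e\to0$ along a sequence of $\ell$. Let $\xi_s(v)\ge-\ln g_s(v)$ be concave and differentiable in $s$, with $\xi$ and $\partial_s\xi$ bounded. Assume that $\xi$ is nonincreasing in $v$ or that the preambles are spread. Put*
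$$\phi_\xi(\lambda,s)=-\ln\mathbb Ee^{-\xi_s(N_\lambda)},\qquad\Phi_i(s)=\sum_{t\in T_i}\phi_\xi(\lambda_t',s).$$
*For each $\eta\in(0,1)$, all but $o(\ell)$ users are light and satisfy $\max_s\Phi_i(s)/w(s)\ge(1-\eta)L$. Consequently,*

$$1/c\le\sup_{\lambda,s}\lambda\phi_\xi(\lambda,s)/w(s).\tag{7}$$

*Proof.* Inequality (7) follows from the first claim by summing over users. Suppose that claim fails, and put $\delta=\min\{\eta\alpha,1-\alpha\}/6$. Along a subsequence there is a set $U$ of $\Omega(\ell)$ light users with $\Phi_i(s)\le(w(s)-6\delta)L$ for all $s$. We may also require

$$\sum_{t\text{ large}:\ i\in U_t}\lambda_t^{-2}\le1\qquad(i\in U),\tag{8}$$

because this sum averages at most $n/(kL^2)=o(1)$ over all users.

Condition on the heavy part of $A_0$. Fix $i\in U$, and put $\tau=(1-\alpha-3\delta)L$ and $V=(V_t(A_0\setminus i))_{t\in T_i}$. Define
$$\Omega_i=\sum_{t\in T_i}\omega_{V_t}\big(\mathbf 1\{E_t(1+\rho(V_t+1))>\gamma\}\big).$$
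Call $i$ *weak* if $i\notin A_0$ and $\Omega_i\le\tau+\delta L$. Steps 1–3 show that, uniformly in $i$ and in the conditioning,

$$\mathbb P(i\text{ is weak})\ge\ell^{2\delta-\alpha-o(1)}.\tag{9}$$

*Step 1: independent pools.* We define a vector $V^\circ$ with independent coordinates. If $\xi$ is monotone, $V_t^\circ$ has the law of the light part of $V_t$. In the spread case, $V^\circ_t$ counts the members of $A_0\setminus i$ that lie in $U_t$ and in no other pool of $T_i$. In both cases $V_t^\circ$ is within $O(L^{-6})$ of $N_{\lambda'_t}$ in total variation. With $\Xi_s(v)=\sum_{t\in T_i}\xi_s(v_t)$, it follows that
$$\Phi(s):=-\ln\mathbb Ee^{-\Xi_s(V^\circ)}=\Phi_i(s)+o(1).$$

Let $s^*$ minimize $s\tau-\Phi(s)$ on $[0,1]$. Tilt the law of $V^\circ$ by $e^{-\Xi_{s^*}}$ to obtain a product law $Q$. Its divergence from the original law is $\Delta=\Phi(s^*)-\mathbb E_Q\Xi_{s^*}\ge0$. The convex function $s\tau-\mathbb E_Q\Xi_s$ has the same derivative at $s^*$ as $s\tau-\Phi(s)$, so it too is minimized there. Its minimum $\theta$ satisfies

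$$\theta-\Delta=s^*\tau-\Phi(s^*)\ge(3\delta-\alpha)L-o(1).\tag{10}$$

Concavity gives $0\le\xi_s\le2\xi_{1/2}$. Since $\xi$ is bounded, $\operatorname{Var}_Q\Xi_s=O(\Phi(1/2))=O(L)$. Fix an even integer $q>5/\delta$ and the grid $G=\{0,1/q,\dots,1\}$. Let
$$\mathcal E(x)=\{v:\ s\tau-\Xi_s(v)\ge\theta-x\text{ for all }s\in G\}.$$
Chebyshev's inequality at the points of $G\cup\{s^*\}$, followed by a change of measure, gives $\mathbb P(V^\circ\in\mathcal E(L^{2/3}))\ge\frac12e^{-\Delta-L^{2/3}}$.

*Step 2: overlapping pools.* We claim that

$$\mathbb P\big(V\in\mathcal E(L^{2/3}+1)\big)\ge e^{-\Delta-o(L)}.\tag{11}$$

In the spread case, at most $L^{-2}\ell/k$ users lie in two pools of $T_i$. W.h.p., and independently of $V^\circ$, none of them is in $A_0$. Then $V=V^\circ$, which gives (11).

In the monotone case, consider
$$F(v)=\prod_{s\in G}\big(s\tau-\Xi_s(v)-\theta+L^{2/3}+1\big)_+.$$
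Each factor is nonnegative, nondecreasing and supermodular, and hence so is $F$. Among vectors with given marginals, the comonotone one maximizes the mean of a supermodular function [19]. So $\mathbb EF$ does not increase when we delete the heavy users and then, one user at a time, replace $\beta_j$ by independent copies in different slots. That is, $\mathbb EF(V)\ge\mathbb EF(V^\circ)$. Now $F\ge1$ on $\mathcal E(L^{2/3})$, $F=0$ off $\mathcal E(L^{2/3}+1)$, and $F=O(L^{q+1})$ by (10). This proves (11).

*Step 3: the noise.* Fix $V\in\mathcal E(L^{2/3}+1)$ and let
$$X(s)=\ln\mathbb E[e^{-s\Omega_i}\mid V]=\sum_{t\in T_i}\ln g_s(V_t)\ge-\Xi_s(V).$$
This function is convex and vanishes at $0$ and $1$. By (10), $|X|\le2L$ on $G$. If $s'$ is $s$ rounded to $G$ in the direction of $1/2$, convexity gives $X(s)\ge(1+2/q)X(s')$. Hence
$$\min_s\{s\tau+X(s)\}\ge\theta-\delta L-o(L).$$

As in [20], tilt the law of $\Omega_i$ at the minimizer $s^\circ$. Since $\tau+X'(1)>0$, we have $s^\circ<1$. The tilted mean is therefore at most $\tau$, with equality if $s^\circ>0$. Because $|\omega_v|\le\kappa$, the tilted variance is $O(\sum_t(1-g_{1/2}(V_t)))=O(L)$. Chebyshev's inequality gives
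$$\mathbb P(\Omega_i\le\tau+L^{2/3}\mid V)\ge\tfrac12e^{s^\circ\tau+X(s^\circ)-L^{2/3}}.$$
Together with (10) and (11), this proves (9).

*Step 4: a weak user is active.* By (9) and Lemma 2, w.h.p. there are $\lceil\ell^\delta/p\rceil=o(\ell)$ weak users in $U$. Mark exactly that many. Draw $A_1$ sequentially and let $i$ be the first marked user drawn, which exists w.h.p. The pools of $T_i$ contain at most $L^6\ell/k$ users, so they contain another member of $A_1$ with probability $O(L^{-4})+o(1)$. Thus w.h.p. the small slots contribute exactly $\Omega_i$ to $\Lambda_i$.

W.h.p. every large slot has $V_t(A)\ge\lambda_t/2$. The noises of these slots are independent of $(A,i)$. By (2) and (8), the exponential of their contribution to $\Lambda_i$ has conditional mean $O(1)$. So that contribution is at most $\delta L$ w.h.p.

Hence w.h.p. some active user has $\Lambda_i\le(1-\alpha-\delta)L$. Lemma 1 now gives $\mathbb P(\hat A=A)\le O(\ell^{-\delta})+o(1)$, a contradiction. ∎

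*Proof of Theorem 1.*

**Converse for (a) and (b).** Suppose $P_e\to0$ along a subsequence with $n=\lfloor ckL\rfloor$, padding with empty slots if needed. For any set $U$ of $f\ell$ users,
$$H(A\mid A\setminus U)\ge\ln\tbinom\ell k-(1-f)\ell h(k/\ell)\ge fk\ln(\ell/k)-k.$$
By Fano's inequality, the left side is at most
$$\sum_t\big[H(Z_t\mid V_t(A\setminus U))-H(Z_t\mid V_t(A))\big]+o(kL).$$
In large slots $H(Z_t)=o(1)$. In small slots, the counts inside and outside $U$ are uniformly within $o(1)$ of independent Poisson variables. The conditional entropy of a bit is uniformly continuous in total variation, so

$$\frac1n\sum_{t\text{ small}}I\big(k|U\cap U_t|/\ell,\ \lambda_t\big)\ge\frac{(1-\alpha)f}c-o(1).\tag{12}$$

Taking $f=1$ gives $1/c\le C_\gamma/(1-\alpha)$, which settles the case $\alpha\le\alpha_1$.

Now assume that the preambles are spread or that $r_1\ge1/2$. Lemma 5 applies with $\xi=-\ln g$, by Lemma 3(b) in the second case. Each $\Phi_i$ is concave and nonnegative. Rounding as in Step 3 to a sufficiently fine fixed grid, all but $o(\ell)$ users are light and have a grid point $s$ with $\Phi_i(s)\ge(1-2\eta)w(s)L$. Group these users by their least such point. Put the remaining users in class $0$, and discard empty classes.

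Make each slot a type of fraction $1/n$. Let $\lambda_{tj}$ be the load of the light users of class $j$ if $t$ is small, and zero otherwise. For $j\ne0$, summing over the class gives (5) with $R=(1-2\eta)/c$.

For $0\notin K$, inequality (12) gives (4) up to an additive $o(1)$. Here $\lambda_t$ may be replaced by $\lambda'_t$: they are equal in the spread case, and otherwise Lemma 3(b) applies. As $f_0=o(1)$, the constraints involving class $0$ also hold up to $o(1)$, with $s_0=1/2$.

To absorb these errors, add for each class a slot type with load one on that class alone. Give the new types equal weights summing to $\eta$, and renormalize. For large $\ell$ the resulting profile supports $(1-2\eta)/(c(1+\eta))$. Letting $\eta\to0$ gives $c\ge1/R_\gamma(\alpha)$.

**Achievability.** Take a profile supporting $R$, and let $cR>1$. Give type $b$ a total of $\lfloor c\pi_bkL\rfloor$ slots, and give class $j$ a fraction $f_j+o(1)$ of the users. For each pair with $\lambda_{bj}>0$, divide the type-$b$ slots as evenly as possible into $d_{bj}=\lfloor c\pi_b\lambda_{bj}L/f_j\rfloor$ *frames*. Each class-$j$ user independently picks one uniform On slot in each of these frames.

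The preambles have weight $O(L)$. Two slots share $O(\ell/k^2)$ users on average, so by Chernoff's bound the preambles are spread w.h.p. We may fix an $A$ whose class sizes are $(1+o(1))f_jk$.

Fix $0<\eta<\alpha(cR-1)$ and a small $\epsilon>0$. With $\mu_t(F)=\mathbb EV_t(F)$, define
$$\imath(F;B)=\sum_t\ln\frac{W_{V_t(B)}(Z_t)}{W^{\mu_t(F)}_{V_t(B\setminus F)}(Z_t)},\qquad\Lambda_i(B)=\sum_{t:\,i\in U_t}\omega_{V_t(B\setminus i)}(Z_t).$$

> **Algorithm 1.**
> 1. Find a $k$-set $B$ with $\imath(F;B)\ge(1+\eta)(1-\alpha)|F|L$ for all $F\subseteq B$ of size at least $\epsilon k$.
> 2. Repeat $\lceil\log_2\ell\rceil$ times: replace $B$ by $\{i:\Lambda_i(B)>(1-\alpha)L\}$.
> 3. Output $B$.

*The search.* The counts of a set of at most $k$ users in one frame are multinomial. They are thus independent Poisson variables conditioned on an event of probability at least $1/(3\sqrt k)$. There are $O(L)$ frames. So we may treat the count vectors of two disjoint sets as independent Poisson vectors, at the price of a factor $e^{O(L^2)}$ in probability.

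Let $F\subseteq A$ contain a fraction $x_j$ of the active users of class $j$. In the Poisson model, $\imath(F;A)$ has mean
$$n\sum_b\pi_bI\Big(\sum_jx_j\lambda_{bj},\lambda_b\Big)+o(n)\ge cR(1-\alpha)|F|L-o(n).$$
The inequality is (4) at the vertices of the cube of values of $x$, and extends by concavity. The terms $\imath_t$ are independent, with $\mathbb Ee^{-\imath_t}=1$ and $\mathbb Ee^{\imath_t}\le2$. By Bernstein's inequality, $A$ fails line 1 with probability at most $2^ke^{O(L^2)-\Omega(n)}=o(1)$.

For a set $B$ with $F=B\setminus A$ of size $d\ge\epsilon k$, the counts of $F$ are independent of the outputs and of the counts of $B\setminus F$. Hence $\mathbb Ee^{\imath(F;B)}=1$ in the Poisson model, and $B$ passes with probability at most $e^{O(L^2)}\ell^{-(1+\eta)(1-\alpha)d}$. There are at most $2^k(e\ell/d)^d=\ell^{(1-\alpha+o(1))d}$ such sets. Thus w.h.p. line 1 returns a set with $|B\triangle A|\le2\epsilon k$.

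*Margins at the true set.* Fix a user $i$ of class $j$, and reveal the other active users in its slots one slot at a time. While at most $L^2$ have appeared, the next count in a type-$b$ slot is conditionally within $o(1)$ of $N_{\lambda_b}$. More than $L^2$ appear with probability $\ell^{-\omega(1)}$. By (5),
$$\mathbb E\prod_{t:\,i\in U_t}g_{s_j}(V_t(A\setminus i))\le\ell^{-cRw(s_j)+o(1)}.$$
The left side is $\mathbb Ee^{-s_j\Lambda_i(A)}$ if $i\in A$, and $\mathbb Ee^{(1-s_j)\Lambda_i(A)}$ otherwise. By Markov's inequality, the expected number of class-$j$ users violating

$$\Lambda_i(A)\ge(1-\alpha+\eta)L\ \ (i\in A),\qquad\Lambda_i(A)\le(1-\alpha-\eta)L\ \ (i\notin A)\tag{13}$$

is at most $\ell^{\eta-(cR-1)w(s_j)+o(1)}=o(1)$.

*The clean-up.* Expose the picks of a set $H$ of $d\le4\epsilon k$ users one at a time. Each pick *collides* with an earlier one with conditional probability $O(\epsilon)$, since a frame has $\Theta(k)$ slots and meets $O(1)$ other frames. The probability that some such nonempty $H$ has at least $\eta L|H|/(12\kappa)$ collisions is at most
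$$\sum_{d\ge1}\ell^d\,2^{O(dL)}\,O(\epsilon)^{\eta Ld/(12\kappa)},$$
which is $o(1)$ for small $\epsilon$.

Let $F=B\triangle A$ before a round, with $|F|\le2\epsilon k$. By (13), a user misclassified after the round shares at least $\eta L/(2\kappa)$ slots with other users in $F$. Suppose $F\ne\emptyset$ and there are $\lceil|F|/2\rceil$ such users. Their union $H$ with $F$ has size at most $3\lceil|F|/2\rceil$, and hence at least $\eta L|H|/(12\kappa)$ collisions. This was excluded. So the number of errors at least halves in every round, and the output is $A$ w.h.p.

**Part (c).** By (b), it remains to show that no scheme with $r_1<1/2$ beats $\sup_\gamma R_\gamma$. We show that any such scheme with $P_e\to0$ has

$$1/c\le R':=\min\{0.35/(1-\alpha),\ 0.257/\alpha\}.\tag{14}$$

First, $v(r_v-r_{v-1})^2\le r_v(1-r_v)$ for $v\ge1$. For $v=1$ this follows from $r_1<1/2$. For $v\ge2$, use $r_{v-1}\ge r_v^{v/(v-1)}$, the bound $(1-r^{1/(v-1)})^2\le(1-r)\ln(1/r)/(v-1)$, and $r\ln(1/r)\le1/e$.

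With $N=N_\lambda$, the Poisson Poincaré inequality [18] now gives
$$\operatorname{Var}r_N\le\lambda\mathbb E(r_{N+1}-r_N)^2=\mathbb E[N(r_N-r_{N-1})^2]\le\mathbb Er_N(1-r_N).$$
Thus $\mathbb Er_N(1-r_N)\ge z^2/2$, where $z^2=\mathbb Er_N(1-\mathbb Er_N)$. The bounds $4x(1-x)\le h(x)/\ln2\le2\sqrt{x(1-x)}$ [21] yield $I(\lambda,\lambda)\le2\ln2\,(z-z^2)<0.35$. With (12), this is the first bound in (14).

Next, $g_s(0)\ge1-(r_1-r_0)\ge1/2$. By (2), Lemma 5 applies with $e^{-\xi_s(0)}=1/2$ and $e^{-\xi_s(v)}=1-1/(8v(v+1))$ for $v\ge1$. For this choice,
$$\lambda(1-e^{-\phi_\xi})\le\tfrac12\mathbb P(N=1)+\tfrac18\mathbb P(N\ge2)=\frac{1+(3\lambda-1)e^{-\lambda}}8=:y(\lambda).$$
The function $y$ increases to its maximum at $4/3$. Its values at $\frac12,\frac34,1,\frac43$ are below $0.163$, $0.199$, $0.217$, $0.224$.

For $\lambda\le\frac12$, the bound $\phi_\xi\le\ln2$ gives $\lambda\phi_\xi\le2y\ln2<0.226$. For larger $\lambda$ use $\lambda\phi_\xi\le-\lambda\ln(1-y/\lambda)$, which increases in $y$ and decreases in $\lambda$. On $[\frac12,\frac34]$, $[\frac34,1]$ and $[1,\infty)$ this gives $0.254$, $0.257$ and $0.254$. Now (7) completes (14).

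Finally let $\rho\ge100$, and take $\gamma=20$, $\lambda=0.8$, $s=0.15$. Then $r_0=e^{-20}$ and $r_1\ge0.82$, so $g_s(0)\le e^{-3}+0.18^{0.85}<0.283$. Hence
$$\lambda\phi(\lambda,s)\ge-0.8\ln(1-0.717e^{-0.8})>0.311>0.257+0.35s\ge R'w(s).$$
Also $\mathbb Er_N\in[0.449,0.551]$, so
$$I(\lambda,\lambda)\ge h(0.449)-0.551\,h(0.18)-h(e^{-20})>0.42.$$
By (6), $R_{20}(\alpha)\ge R'$, which proves (c). ∎

**Remark 1.** For a fixed detector, the lower bound of [1, Remark 1] is asymptotically $(1-\alpha)k\ln\ell/C_\gamma$. Theorem 1 shows that it is tight for $0<\alpha\le\alpha_1$. Its ratio to the true requirement tends to zero as $\alpha\to1$, at every SNR, by Theorem 2 below.

**Remark 2.** One case is not settled. For non-spread preambles with $r_1<1/2$ and $\alpha>\alpha_1$, we prove that $R_\gamma$ is achievable but not that it is optimal. This is the reason for the condition $\rho\ge100$ in (c).

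## IV. Multi-Level Schemes for User Identification

Algorithm 1 uses an exhaustive search, and the one-bit detector discards information. We now allow arbitrary amplitudes and an arbitrary receiver in (1).

**Theorem 2.** *Let $k=\Theta(\ell^\alpha)$ with $0<\alpha<1$, and let $0<\epsilon<1$.*

*(a) If $n\le(1-\epsilon)\frac6{\pi^2}k\ln k$, then $P_e\to1$ for all preambles and receivers, with no constraint on power.*

*(b) A scheme with $n\le(1+\epsilon)\frac6{\pi^2}k\ln k$ has $P_e\to0$. It uses peak SNR $O(1)$, average power $O(1/k)$, $O(1)$ detector thresholds and $O(\ell\ln\ell)$ decoding operations.*

*In particular, under any fixed positive average power constraint, $n(\ell)=\frac6{\pi^2}k\ln k$.*

The constant comes from $\int_0^\infty-\ln(1-e^{-x})\,dx=\pi^2/6$.

### A. Converse for arbitrary preambles

**Lemma 6.** *Fix $n\le(1-\epsilon)\frac6{\pi^2}k\ln k$ orderings of the users. W.h.p., uniformly in the orderings, at least $k^{\epsilon/2}/p$ users outside $A_0$ are preceded in every ordering by a member of $A_0$.*

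*Proof.* We expose some of the $\beta_j$ adaptively. Put $M=\lceil L^2/p\rceil$. At any time, consider the unexposed users that precede all exposed members of $A_0$ in ordering $t$. The first $M$ of them, or all if there are fewer, form *list* $t$. While some user is in more than $L^4$ lists, expose the least such user.

For fixed $t$, on average at most $1/p$ members of list $t$ are exposed until one is found in $A_0$. After that no new user enters the list, so at most $M$ more are exposed from it. Each exposure involves more than $L^4$ lists. The expected number of exposed users is therefore at most $n(M+1/p)/L^4=O(\ell/L)$.

Condition on a history with at most $\ell/\sqrt L$ exposures, which occurs w.h.p. The unexposed $\beta_j$ remain i.i.d. Bernoulli($p$). Let $U$ be the set of unexposed users that head no list, so that $|U|\sim\ell$. For $i\in U$, let $F_i$ be the event that $i\notin A_0$ and that a member of $A_0$ precedes $i$ in every list containing $i$.

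Let $m_{it}\ge1$ be the number of predecessors of $i$ in list $t$. Increasing events are positively correlated by Harris' inequality [18], so
$$\mathbb P(F_i)\ge(1-p)\prod_{t:\ i\in\text{list }t}(1-e^{-pm_{it}}).$$
Within one list the $m_{it}$ are distinct, and $\sum_{m\ge1}-\ln(1-e^{-pm})\le\pi^2/(6p)$. Jensen's inequality gives
$$\sum_{i\in U}\mathbb P(F_i)\ge(1-p)|U|\exp\Big(-\frac{\pi^2n}{6p|U|}\Big)\ge\frac{k^{\epsilon-o(1)}}p.$$
By Lemma 2, w.h.p. at least $k^{\epsilon/2}/p$ of the $F_i$ occur.

It remains to consider orderings $t$ whose list omits $i\in U$. Then $i$ is preceded either by an exposed member of $A_0$ or by a full list. Every full list meets $A_0$, except with probability at most $ne^{-L^2}$. ∎

*Proof of Theorem 2(a).* We construct the fading from a race of exponential clocks. Treat the noise as a user $0$ with $a_{0t}=1$. Take independent standard exponentials $E_{it}$ and set $c_{it}=E_{it}/a_{it}\in(0,\infty]$. Define
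$$\Sigma^0_t=1+\sum_{j\in A_0}a_{jt},\qquad c_t=\min_{j\in A_0\cup\{0\}}c_{jt},\qquad E_t=\Sigma_t^0c_t.$$
Given $(A_0,A)$, the $E_t$ are i.i.d. standard exponentials, so we may use them in (1). They are then also independent of the clocks of the users outside $A_0$.

Call $i\notin A_0$ *hidden* if $c_{it}>c_t$ for all $t$. In each slot, order the users by their clocks, breaking ties at infinity by index. These orderings are independent of $A_0$, and the users counted in Lemma 6 are almost surely hidden. So $A_1$ contains a hidden user w.h.p.

Put $\Sigma_t=1+\sum_{j\in A}a_{jt}$. For $i\in A_1$ we have $\Sigma^0_t\le\Sigma_t-a_{it}$, and therefore
$$\mathbb P(i\text{ is hidden}\mid A_0,A_1,Y_1,\dots,Y_n)=\prod_te^{-a_{it}E_t/\Sigma_t^0}\le\prod_t\frac{\Sigma_t}{\Sigma_t-a_{it}}\,e^{-a_{it}E_t/(\Sigma_t-a_{it})}=e^{-\Lambda_i}.$$
By Lemma 1, the probability that $\hat A=A$ and $A_1$ contains a hidden user is at most $k/(\ell-k+1)$. Hence $\mathbb P(\hat A=A)\to0$. ∎

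### B. Counting-based user identification

We use widely separated power levels, so that the strongest transmitter determines the output, as in tropical GT [14], [15].

*Proof of Theorem 2(b).* Let $c=(1+\epsilon)6/\pi^2$. Choose $z\in(0,1)$ and then $\eta>0$ so small that
$$c\int_0^\infty-\ln\big(1-(1-z)e^{-x}\big)dx>1+\eta\ln(1/z).$$
Next choose $\delta>0$ with $\eta\ln(\eta/(ec\delta))\ge2/\alpha$. Since the integrand decreases, there is an integer $M$ with

$$c\delta\sum_{j=1}^M-\ln\big(1-(1-z)e^{-(j-1)\delta}\big)>1+\eta\ln(1/z).\tag{15}$$

For a large constant $\Gamma$, let level $j\le M$ have SNR $a_j=\Gamma^{2(M+1-j)}$.

Use $d=\lfloor c\delta\ln k\rfloor$ frames of $\lfloor k/\delta\rfloor$ slots. In every frame, each user independently picks one uniform slot for each level. Its powers are added if picks coincide. A level-$j$ pick of slot $t$ is a *hit* if $Y_t\in[a_j/\Gamma,a_j\Gamma)$. The decoder declares a user active if it has at least $\eta\ln k$ hits. The claims on length, power and complexity follow directly.

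The picks of an inactive user are independent of the outputs, and the $M$ intervals are disjoint. Given the outputs, its number of hits is thus a sum of independent bits with mean at most $d$. It is declared active with probability at most
$$(ec\delta/\eta)^{\eta\ln k}\le k^{-2/\alpha}=o(1/\ell).$$

Now consider an active user in one frame. As $k\to\infty$, its $M$ slots are distinct w.h.p. The numbers of other active picks at each level in these slots converge to independent Poisson($\delta$) variables. So its hit indicators converge to independent bits with some means $x_j$. As $\Gamma\to\infty$, $x_j$ tends to $e^{-(j-1)\delta}$, the probability that no stronger pick is present. Fix $\Gamma$ so large that (15) holds with $x_j$ in place of this limit.

The frames are i.i.d., so the user is missed with probability at most
$$z^{-\eta\ln k}\Big(\prod_{j=1}^M\big(1-(1-z)x_j\big)+o(1)\Big)^d=o(1/k).$$
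A union bound over all users finishes the proof. ∎

**Remark 3.** Under an average power constraint, the Gaussian MnAC without fading has cost $\Theta(k)$ in this regime [5]. Unknown fast fading therefore costs a factor $\Theta(\ln k)$, however much power is spent.

**Remark 4.** In cascaded GT, a test returns the first defective in an ordering. McMorrow, Karamchandani and Jaggi [16] showed that about $k\ln k$ non-adaptive tests suffice, and conjectured that $\Omega(k\log k)$ are necessary. A user counted in Lemma 6 that falls in $A_1$ has $\Lambda_i=0$. So Lemmas 1 and 6 prove the conjecture for $k=\Theta(\ell^\alpha)$, with constant $6/\pi^2$.

## V. Conclusion

We have extended the minimum user identification cost of the non-coherent MnAC from a bounded number of active devices to $k=\Theta(\ell^\alpha)$. For OOK and one-bit detection, the cost is $k\ln\ell/R_\gamma(\alpha)$ under the conditions of Theorem 1. It is governed by mutual information for small $\alpha$ and by a per-user Chernoff exponent for large $\alpha$. With unrestricted amplitudes and receivers, the cost is $(6/\pi^2)k\ln k$ for every $\alpha\in(0,1)$. Whether strongly overlapping OOK preambles can help in the case of Remark 2 remains open.
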